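\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Prop}{\mathtt{Prop}}
\newcommand{\pspace}{\mathsf{PSPACE}}
\newcommand{\KGpm}{\mathbf{K}\mathsf{G}^{2\pm}}
\newcommand{\KGfb}{\mathbf{K}\mathsf{G}^{2\pm}_{\mathsf{fb}}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\andG}{\wedge_{\mathsf{G}}}
\newcommand{\orG}{\vee_{\mathsf{G}}}
\newcommand{\toG}{\rightarrow_{\mathsf{G}}}
\newcommand{\coG}{\Yleft_{\mathsf{G}}}
\newcommand{\Test}{\mathsf{Test}}

\begin{document}
\title{A short proof of PSPACE-completeness\\for paraconsistent G\"{o}del modal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{PSPACE-completeness of paraconsistent G\"{o}del modal logic}
\institute{}
\maketitle

\begin{abstract}
B\'{\i}lkov\'a, Frittella, and Kozhemiachenko proved that validity and satisfiability in the paraconsistent G\"{o}del modal logic $\KGpm$ over finitely branching bi-relational frames are $\pspace$-complete. We give a short semantic proof that needs neither a proof calculus nor a bound on the size of models. The tuples of values that subformulas can take at a state obey a one-step recursion and are closed under increasing bijections of $[0,1]$. For a formula of length $\ell$, these two facts yield a deterministic procedure that uses $O(\ell^2)$ truth values and $O(\ell^2\log\ell)$ space. Changing one test in the procedure recovers the known result for arbitrary frames.
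\end{abstract}

\section{Introduction\label{sec:introduction}}
Evidence for a statement and evidence against it can coexist, and both come in degrees. The logic $\KGpm$ of B\'{\i}lkov\'a, Frittella, and Kozhemiachenko~\cite{BFK2023} accordingly gives each formula two values in $[0,1]$, and evaluates modalities along two fuzzy relations. One might expect such a logic to be harder to decide than the classical modal logic $\K$. Their main theorem~\cite[Theorem~8]{BFK2023} shows that it is not: over finitely branching frames, validity and satisfiability are $\pspace$-complete. Our aim is to derive this theorem directly from the truth conditions.

\vspace{.5em}

\textbf{Proofs via tableaux}
The argument of~\cite{BFK2023}, which builds on~\cite{BFK2022}, has several stages. A constraint calculus with twenty-two rule schemes is shown to be sound and complete. Its open branches give an exponential bound on countermodels, and hence on the number of truth values needed. A second calculus, labelled with these values, is then searched depth-first. The recent $\pspace$ procedure for G\"{o}del modal logic over witnessed models~\cite{FFGR2026} also rests on a constraint calculus.

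Over arbitrary frames, the usual route starts from the auxiliary semantics with the finite model property due to Caicedo, Metcalfe, Rodr\'{\i}guez, and Rogger~\cite{CMRR2013,CMRR2017}. It is combined with an embedding in~\cite[Proposition~6.3]{BFK2024} to treat $\KGpm$, and with tableaux in~\cite{BFerK2024} to treat an expansion of $\KGpm$.

\vspace{.5em}

\textbf{Order types and one-step reasoning}
The ideas we use have a history. Recursing on one witness at a time goes back to Ladner~\cite{Ladner1977} (cf.~\cite[\S6.7]{BdRV2001}), and reduction to a one-step problem is standard in coalgebraic modal logic~\cite{SP2008,GSW2025}. Invariance under order automorphisms is a familiar property of G\"{o}del models, used, e.g., in~\cite{CMRR2013}. Closest to our approach is the work of Borgwardt, Distel, and Pe\~{n}aloza~\cite{BDP2014a,BDP2014b} on G\"{o}del description logics. They record only the order of the values at a node and its parent, match models with trees of such orders, and obtain exponential-time bounds for reasoning with ontologies by tree automata. Our lower bound is a variant of the double negation translations in~\cite{MO2011,CMRR2017}.

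\vspace{.5em}

\textbf{This paper}
The simplification comes from running the induction on the set of value tuples that \emph{actually occur} in models. Each step glues existing models under a new root, so we never have to turn a tree of constraints into a model. The set is closed under order automorphisms, so every recursive call can renumber its values, and we never have to count the states or the values of a whole model. For hardness, one translation handles both supports, where~\cite{BFK2023} uses two. The only results we import are the $\pspace$-hardness and the finite model property of $\K$, both for the lower bound.

\vspace{.5em}

\textbf{Plan of the paper}
Section~\ref{sec:language} recalls the logic. Section~\ref{sec:profiles} proves the two semantic lemmas, and Section~\ref{sec:complexity} deduces the theorem. Section~\ref{sec:arbitrary}, which the main proof does not use, removes the restriction on branching. Section~\ref{sec:conclusion} concludes.

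\section{Language and semantics\label{sec:language}}
We need four operations on $[0,1]$.
\begin{definition}\label{def:algebra}
For $a,b\in[0,1]$, put $a\andG b=\min(a,b)$, $a\orG b=\max(a,b)$, and
\begin{align*}
a\toG b&=\begin{cases}1&\text{if }a\leq b,\\b&\text{if }a>b,\end{cases}
&
a\coG b&=\begin{cases}0&\text{if }a\leq b,\\a&\text{if }a>b.\end{cases}
\end{align*}
\end{definition}

\begin{definition}[Formulas and models]\label{def:semantics}
Formulas are built from a countable set $\Prop$ of variables with $\neg$, $\wedge$, $\rightarrow$, $\Box$, and $\lozenge$. We abbreviate $\neg(p\rightarrow p)$, for a fixed variable $p$, by $\mathbf{0}$, and $\phi\rightarrow\mathbf{0}$ by ${\sim}\phi$.

A \emph{model} $\M=\langle W,R^+,R^-,v_1,v_2\rangle$ consists of a set $W\neq\varnothing$ of states, weights $R^+,R^-:W\times W\rightarrow[0,1]$, and valuations $v_1,v_2:\Prop\times W\rightarrow[0,1]$, the supports of truth and of falsity. The propositional clauses, with the state omitted, are
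\begin{align*}
v_1(\neg\phi)&=v_2(\phi),&v_2(\neg\phi)&=v_1(\phi),\\
v_1(\phi\wedge\chi)&=v_1(\phi)\andG v_1(\chi),&v_2(\phi\wedge\chi)&=v_2(\phi)\orG v_2(\chi),\\
v_1(\phi\rightarrow\chi)&=v_1(\phi)\toG v_1(\chi),&v_2(\phi\rightarrow\chi)&=v_2(\chi)\coG v_2(\phi).
\end{align*}
The modal clauses, with $u$ ranging over $W$, are\footnote{The clause for $v_2(\lozenge\phi,w)$ is misprinted with $\sup$ in~\cite[Definition~3]{BFK2023}. The proofs and the tableau rules there use $\inf$.}
\begin{align*}
v_1(\Box\phi,w)&=\inf_u\{wR^+u\toG v_1(\phi,u)\},&
v_2(\Box\phi,w)&=\sup_u\{wR^-u\andG v_2(\phi,u)\},\\
v_1(\lozenge\phi,w)&=\sup_u\{wR^+u\andG v_1(\phi,u)\},&
v_2(\lozenge\phi,w)&=\inf_u\{wR^-u\toG v_2(\phi,u)\}.
\end{align*}
A model is \emph{finitely branching} iff for each $w$ there are only finitely many $u$ s.t.\ $wR^+u>0$ or $wR^-u>0$.

Put $v(\phi,w)=(v_1(\phi,w),v_2(\phi,w))$. A formula $\phi$ is \emph{$\KGfb$ valid} (resp., \emph{satisfiable}) iff $v(\phi,w)=(1,0)$ at every state of every (resp., some state of some) finitely branching model. For $\KGpm$, all models are allowed.
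\end{definition}

\section{Profiles of states\label{sec:profiles}}
Fix a formula $\phi$ and list its subformulas as $\psi_1,\ldots,\psi_n=\phi$, each after its proper subformulas.

\begin{definition}[Profiles]\label{def:profile}
Let $0\leq k\leq n$. A \emph{$k$-tuple} $x$ assigns a number $x(\mu)\in[0,1]$ to each \emph{position} $\mu=(i,\psi_j)$ with $i\in\{1,2\}$ and $1\leq j\leq k$. It is \emph{coherent} iff it obeys the propositional clauses for all negations, conjunctions, and implications among $\psi_1,\ldots,\psi_k$, with $x(i,\psi)$ in place of $v_i(\psi)$.

The \emph{$k$-profile} of a state $w$ is the $k$-tuple $(i,\psi_j)\mapsto v_i(\psi_j,w)$. We write $P_k$ for the set of all $k$-profiles of states of finitely branching models.
\end{definition}

Thus, $P_0$ consists of the empty tuple, while $P_n$ determines whether $\phi$ is valid or satisfiable. To pass from $P_{k-1}$ to $P_k$, we record what a single successor contributes to the modal clauses.

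\begin{definition}[Edges and witnesses]\label{def:edge}
Let $1\leq k\leq n$. A \emph{$k$-edge} $e=(r^+,r^-,y)$ consists of two weights $r^+,r^-\in[0,1]$ and a $(k-1)$-tuple $y$. For $\Box\psi$ or $\lozenge\psi$ among $\psi_1,\ldots,\psi_k$, we set
\begin{align*}
e[1,\Box\psi]&=r^+\toG y(1,\psi),&e[2,\lozenge\psi]&=r^-\toG y(2,\psi),\\
e[1,\lozenge\psi]&=r^+\andG y(1,\psi),&e[2,\Box\psi]&=r^-\andG y(2,\psi).
\end{align*}
These positions are called \emph{modal}. Those in the first row are \emph{$\inf$-positions}, and those in the second are \emph{$\sup$-positions}.

The edge $e$ \emph{respects} a $k$-tuple $x$ iff $x(\mu)\leq e[\mu]$ at all $\inf$-positions and $x(\mu)\geq e[\mu]$ at all $\sup$-positions. For a modal position $\mu$, it is a \emph{$\mu$-witness} for $x$ iff it respects $x$ and $e[\mu]=x(\mu)$.
\end{definition}

Two states $w$ and $u$ determine the edge $e_{wu}=(wR^+u,wR^-u,y)$, where $y$ is the $(k-1)$-profile of $u$. The modal clauses now say that the $k$-profile of $w$ has the entry
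\begin{equation}\label{eq:modal}
\inf_u e_{wu}[\mu]\ \text{ at an $\inf$-position }\mu,\qquad
\sup_u e_{wu}[\mu]\ \text{ at a $\sup$-position }\mu.
\end{equation}
Call an edge \emph{null} if both its weights are $0$. A null edge contributes $1$ to each infimum and $0$ to each supremum. Hence it respects every tuple and has no effect on~\eqref{eq:modal}.

\begin{lemma}[Gluing]\label{lemma:gluing}
Let $1\leq k\leq n$. A $k$-tuple $x$ belongs to $P_k$ iff it is coherent and has, for each modal position $\mu$, a $\mu$-witness $(r^+,r^-,y)$ with $y\in P_{k-1}$.
\end{lemma}
\begin{proof}
Let $x$ be the $k$-profile of $w$ in a finitely branching model. Then $x$ is coherent, and every $e_{wu}$ respects $x$ by~\eqref{eq:modal}. Since $e_{wu}$ is null for all but finitely many $u$, the set $\{e_{wu}[\mu]:u\in W\}$ is finite and non-empty. So the extremum in~\eqref{eq:modal} is attained, and an edge attaining it is the required witness.

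Conversely, choose for each $\mu$ a witness $e_\mu=(r^+_\mu,r^-_\mu,y_\mu)$ and a finitely branching model $\M_\mu$ with a state $u_\mu$ whose $(k-1)$-profile is $y_\mu$. Take the disjoint union of these models and add a state $w$. Put $wR^+u_\mu=r^+_\mu$ and $wR^-u_\mu=r^-_\mu$, and set all weights not yet defined to $0$. At $w$, evaluate the variables among $\psi_1,\ldots,\psi_k$ according to $x$, and the others arbitrarily.

This model is finitely branching. The old states have gained only null outgoing edges, so by induction on formulas they keep their values. Thus $e_{wu_\mu}=e_\mu$, and all other edges from $w$ are null. Every edge from $w$ therefore respects $x$, and for each $\mu$ one of them contributes exactly $x(\mu)$. By~\eqref{eq:modal}, the $k$-profile of $w$ agrees with $x$ at the modal positions. It agrees with $x$ at the variables by construction, and hence everywhere by coherence.\qed
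\end{proof}

Lemma~\ref{lemma:gluing} still quantifies over real numbers. To make the search finite, we use \emph{rescalings}, i.e., increasing bijections $h:[0,1]\rightarrow[0,1]$, applied to tuples and edges entry by entry. By linear interpolation, any two sequences $0<a_1<\dots<a_m<1$ and $0<b_1<\dots<b_m<1$ admit a rescaling with $h(a_j)=b_j$ for all $j$.

\begin{lemma}[Rescaling]\label{lemma:rescaling}
Let $h$ be a rescaling. Then $x\in P_k$ iff $h(x)\in P_k$. Moreover, if $e$ is a $\mu$-witness for $x$, then $h(e)$ is a $\mu$-witness for $h(x)$.
\end{lemma}
\begin{proof}
As an order automorphism, $h$ fixes $0$ and $1$, preserves infima and suprema, and commutes with the operations of Definition~\ref{def:algebra}. Apply $h$ to all weights and all values of variables in a finitely branching model. The model remains finitely branching, and by induction on $\psi$, each $v_i(\psi,w)$ becomes $h(v_i(\psi,w))$. So $x\in P_k$ implies $h(x)\in P_k$, and $h^{-1}$ gives the converse. The second claim follows from $h(e)[\nu]=h(e[\nu])$, which holds at every modal position $\nu$.\qed
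\end{proof}

\section{Decision procedure and complexity\label{sec:complexity}}
Put $N=2n+1$ and $V=\{j/N^2:0\leq j\leq N^2\}$. Given a $k$-tuple $x$, list its distinct entries other than $0$ and $1$ as $a_1<\dots<a_m$, and let $\overline{x}$ be the result of replacing each $a_j$ with $j/N$. As $m\leq2n<N$, the tuple $\overline{x}$ is the image of $x$ under a rescaling.

For a $k$-tuple $x$ with entries in $V$, the procedure $\Test(k,x)$ runs as follows.
\begin{enumerate}
\item If $k=0$, accept.
\item Replace $x$ with $\overline{x}$. If it is not coherent, reject.
\item For each modal position $\mu$, search the $k$-edges $(r^+,r^-,y)$ with entries in $V$ for a $\mu$-witness for $x$ s.t.\ $\Test(k-1,y)$ accepts. Accept iff all searches succeed.
\end{enumerate}

\begin{lemma}\label{lemma:test}
$\Test(k,x)$ accepts iff $x\in P_k$.
\end{lemma}
\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. By Lemma~\ref{lemma:rescaling}, we may assume that $x=\overline{x}$. By the induction hypothesis, the procedure checks the condition of Lemma~\ref{lemma:gluing}, except that it only tries edges with entries in $V$.

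To see that these suffice, let $e=(r^+,r^-,y)$ be any $\mu$-witness for $x$ with $y\in P_{k-1}$. It has $2k\leq2n$ entries, and each open interval $(j/N,(j+1)/N)$ with $0\leq j<N$ contains $2n$ points of $V$. Hence some rescaling $h$ fixes every $j/N$ and moves all entries of $e$ into $V$. Since $h(x)=x$, Lemma~\ref{lemma:rescaling} shows that $h(e)$ is a $\mu$-witness for $x$ with $h(y)\in P_{k-1}$.\qed
\end{proof}

For the lower bound, write classical modal formulas with $\sim$, $\wedge$, and $\lozenge$, so that they can also be read as formulas of $\KGpm$. Let $\alpha^*$ be $\alpha$ with ${\sim}{\sim}$ inserted at the front and after every $\lozenge$. Classically, $\alpha^*$ is equivalent to $\alpha$. Each model $\M$ gives two classical Kripke models on $W$:
\begin{itemize}
\item in $\M^+$, $u$ is accessible from $w$ iff $wR^+u>0$, and $p$ holds at $w$ iff $v_1(p,w)>0$;
\item in $\M^-$, $u$ is accessible from $w$ iff $wR^-u>0$, and $p$ holds at $w$ iff $v_2(p,w)<1$.
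\end{itemize}

\begin{lemma}\label{lemma:classical}
In every model $\M$, we have $v_1(\alpha^*,w)=1$ iff $\M^+,w\vDash\alpha$, and $v_2(\alpha^*,w)=0$ iff $\M^-,w\vDash\alpha$.
\end{lemma}
\begin{proof}
Since $v(\mathbf{0},w)=(0,1)$, both supports of any formula ${\sim}\beta$ lie in $\{0,1\}$, and
\begin{equation}\label{eq:negation}
v_1({\sim}\beta,w)=1\text{ iff }v_1(\beta,w)=0,\qquad
v_2({\sim}\beta,w)=0\text{ iff }v_2(\beta,w)=1.
\end{equation}
For classical $\beta$ in which every $\lozenge$ is directly followed by $\sim$, we show by induction that
\begin{equation}\label{eq:classical}
v_1(\beta,w)>0\text{ iff }\M^+,w\vDash\beta,\qquad
v_2(\beta,w)<1\text{ iff }\M^-,w\vDash\beta.
\end{equation}
Variables are covered by the definition of $\M^\pm$, and $\sim$ by~\eqref{eq:negation}. For $\wedge$, a minimum is positive iff both arguments are, and a maximum is below $1$ iff both arguments are.

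Now let $\beta=\lozenge\gamma$. We have $v_1(\beta,w)>0$ iff $wR^+u>0$ and $v_1(\gamma,u)>0$ for some $u$. As $\gamma$ begins with $\sim$, we also have $v_2(\gamma,u)\in\{0,1\}$. So $wR^-u\toG v_2(\gamma,u)$ equals $0$ if $wR^-u>0$ and $v_2(\gamma,u)<1$, and equals $1$ otherwise. Thus $v_2(\beta,w)<1$ iff the former holds for some $u$. The induction hypothesis now gives~\eqref{eq:classical}.

Finally, take $\beta=\alpha^*$ and note that both its supports lie in $\{0,1\}$.\qed
\end{proof}

\begin{theorem}\label{theorem:main}
Both validity and satisfiability in $\KGfb$ are $\pspace$-complete. For formulas of length $\ell$, they are decidable in deterministic space $O(\ell^2\log\ell)$.
\end{theorem}
\begin{proof}
We begin with membership. The formula $\phi$ is valid (resp., satisfiable) iff every (resp., some) $x\in P_n$ has $x(1,\phi)=1$ and $x(2,\phi)=0$. Passing from $x$ to $\overline{x}$ affects neither this condition nor membership in $P_n$. By Lemma~\ref{lemma:test}, it therefore suffices to run $\Test(n,x)$ on all $n$-tuples with entries in $V$, one after another. Each call stores one tuple, one position, and one edge at a time, which takes $O(n\log n)$ bits. The recursion has depth at most $n+1$, and $n\leq\ell$.

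For hardness, recall that validity and satisfiability in $\K$ are $\pspace$-hard~\cite{Ladner1977}, and that every $\K$-satisfiable formula holds at a state of a finite model~\cite[\S2.3]{BdRV2001}. By Lemma~\ref{lemma:classical}, if $\alpha$ is $\K$-valid, then $\alpha^*$ is valid, and if $\alpha^*$ is satisfiable, then $\alpha$ is $\K$-satisfiable. For the converses, take a finite classical model in which $\alpha$ is false (resp., true) at $w$. Let $R^+=R^-$ and $v_1$ be the characteristic functions of its relation and its valuation, and put $v_2(p,u)=1-v_1(p,u)$. Then $\M^+$ and $\M^-$ both equal the given model, whence $v(\alpha^*,w)$ is $(0,1)$ (resp., $(1,0)$). So $\alpha\mapsto\alpha^*$ is a polynomial-time reduction for both problems.\qed
\end{proof}

\begin{remark}\label{rem:variants}
If satisfiability is taken to require only $v_1(\phi,w)=1$, drop the condition $x(2,\phi)=0$; the rest of the proof is unchanged. The theorem also holds over crisp frames (all weights in $\{0,1\}$), over mono-relational frames ($R^+=R^-$), and over frames with both properties. One imposes the same restriction on edges. It is preserved by gluing and rescaling, and the models built for hardness satisfy it.
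\end{remark}

\section{Arbitrary frames\label{sec:arbitrary}}
Without finite branching, the extrema in~\eqref{eq:modal} need not be attained. As in~\cite{CMRR2013}, we can approach them by rescaled copies of a single successor; cf.\ also~\cite{BDP2014b}.

Let $E(x)$ consist of $0$, $1$, and the entries of $x$. Call $e$ an \emph{approximate $\mu$-witness} for $x$ iff it respects $x$ and $x(\mu)$ is the only element of $E(x)$ in the closed interval with endpoints $x(\mu)$ and $e[\mu]$.

\begin{theorem}\label{theorem:arbitrary}
Both validity and satisfiability in $\KGpm$ are $\pspace$-complete, with the space bound of Theorem~\ref{theorem:main}.
\end{theorem}
\begin{proof}
Redefine $P_k$ using all models, and replace witnesses with approximate witnesses throughout. Lemma~\ref{lemma:rescaling} keeps its proof, since the new condition refers only to order. We check Lemma~\ref{lemma:gluing}.

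If $x$ is the $k$-profile of $w$, then it is coherent, all $e_{wu}$ respect it, and the numbers $e_{wu}[\mu]$ come arbitrarily close to $x(\mu)$. As $E(x)$ is finite, some $e_{wu}$ is an approximate $\mu$-witness.

Conversely, let $x$ be coherent and let $e=(r^+,r^-,y)$ be an approximate $\mu$-witness with $y\in P_{k-1}$. Either $e[\mu]=x(\mu)$, or $e[\mu]$ lies strictly between $x(\mu)$ and an adjacent element of $E(x)$. In both cases, there are rescalings $h_1,h_2,\ldots$ fixing $E(x)$ pointwise s.t.\ $h_m(e[\mu])$ converges to $x(\mu)$. Each $h_m(e)$ respects $x$, and $h_m(y)\in P_{k-1}$. Glue as before, now using all the edges $h_m(e)$ for each $\mu$. Every edge from the new state respects $x$, and the contributions at $\mu$ come arbitrarily close to $x(\mu)$. By~\eqref{eq:modal} and coherence, the new state has $k$-profile $x$.

Lemma~\ref{lemma:test} and Theorem~\ref{theorem:main} now follow as before, since Lemma~\ref{lemma:classical} was proved for all models.\qed
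\end{proof}

\section{Conclusion\label{sec:conclusion}}
We obtained the $\pspace$-completeness of $\KGfb$ (Theorem~\ref{theorem:main}) from gluing, rescaling, and a double negation translation. Relaxing the notion of a witness gave the corresponding result for all frames (Theorem~\ref{theorem:arbitrary}), known from~\cite{BFK2024}. The tableau calculus of~\cite{BFK2023}, which we have neither used nor re-examined, has the separate merit of producing formal proofs.

Gluing adds a root that has no predecessors and sees only its chosen witnesses. The argument therefore does not cover symmetric or transitive frames as it stands, and it would be interesting to find equally short proofs for them.

\end{document}
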